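# Repeated Prophet Inequality with Unequal Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Repeated Prophet Inequality of Chatterjee, Mohammadi and Saona, items with adversarial values arrive in random order and are divided into phases. A decision maker (DM) who sees only relative ranks may accept one item per phase. She is compared with a Prophet who takes the best item of each phase, in the limit of many items. The original model has two phases of equal length, and no number of equal phases gives a ratio above the Hill–Kertz constant $\beta\approx0.745$. We ask how the ratio depends on the relative lengths of the phases, when these are fixed and known to the DM.

For a list of lengths that is repeated many times, we determine the limit of the optimal ratio through a differential equation. This limit is strictly larger than $\beta$ unless all lengths are equal. We then show that, as $k\to\infty$, the best ratio attainable with at most $k$ phases is $\kappa-(C'+o(1))/\ln^2k$. Here $\kappa\approx0.776$ is the Kennedy–Kertz constant and $C'\approx0.0116$ is explicit. Our algorithms have no prior information on the values. The matching upper bounds hold even for a DM who observes i.i.d. values from a known distribution.

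*Keywords:* Online algorithms; Prophet Inequality; Optimal stopping; Relative ranks.

## 1 Introduction

*The i.i.d. Prophet Inequality.* A DM observes $n$ independent draws from a known distribution and may accept one of them when it arrives. For large $n$, the best fraction of the expected maximum that she can guarantee is $\beta\approx0.745$ [HK82, Ker86, CFH+17]. If the distribution is unknown, the fraction drops to $1/e$ [CDFS19]. Samples recover the difference: with a large multiple of $n$ samples, the ratio approaches $\beta$ using comparisons alone [RWW20, CCES20].

*The repeated model.* Chatterjee, Mohammadi and Saona [CMS22] proposed a model in which the samples come from earlier decisions. An adversary chooses $2n$ values, which are shuffled and divided into two phases of $n$ items. The DM sees relative ranks and may accept one item per phase. Once she accepts, the rest of that phase is hidden from her. They show that the optimal ratio lies between $0.495$ and $0.502$, and they suggest studying more phases. With many equal phases, learning becomes cheap, but the Hill–Kertz instance is hard in every phase and keeps the ratio at most $\beta$.

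*Motivation.* The repeated model also constrains the adversary, since a single list of values has to serve for all phases. The Hill–Kertz instance is tuned to one horizon, so this constraint has no effect on it when the phases are equal. However, a seller who offers one unit per day to the same population has busy days and quiet days. This leads to the following question.

> How does the optimal ratio depend on the lengths of the phases, and which lengths are the best and the worst?

*Our model.* We keep the rules of [CMS22] and allow any finite list of relative phase lengths, which we call a *schedule*. The DM and the adversary both know the schedule. The Prophet also takes one item per phase, so changing the schedule changes both sides of the ratio. As in [CMS22], the number of items tends to infinity first.

*Our contribution.* We establish the following results.

- For any schedule, the optimal ratio of its $m$-fold repetition converges as $m\to\infty$. We characterize the limit by a differential equation that extends the equation of Kertz.
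- This limit equals $\beta$ if all lengths are equal, and is strictly larger otherwise. In the long run, equal phases are therefore the unique worst periodic schedule.
- The best ratio over schedules with at most $k$ phases is $\kappa-(\gamma^2C+o(1))/\ln^2k$, for explicit constants $\kappa\approx0.776$, $\gamma\approx0.684$ and $C\approx0.0247$.
- The best ratio over schedules whose lengths differ by a factor of at most $R$ is $\kappa-(C+o(1))/\ln^2R$.

In the schedules that attain the last two bounds, the number of phases longer than $s$ decays roughly as $s^{-\gamma}$ over most scales.

### 1.1 Further related works

The constant $\kappa$ is due to Kennedy and Kertz [KK91]. They obtain it as the worst limiting ratio for one selection from a fixed, known distribution that satisfies an extreme value condition. Recent works under that condition include [CLPV25, KM26]. In our model the values are arbitrary, unknown, and chosen after the schedule. No finite schedule reaches $\kappa$, and most of our work goes into the exact leading term of the gap.

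Prophet inequalities with a random horizon [ABG+20, GMS25] also involve several lengths, but there the realized length is hidden from the DM. Kim and Perchet [KP26] allow unequal phases in a discounted problem with one selection overall. Repeated stopping problems with numerical feedback are studied in [GKSW22, HKS25, VW26], mainly through regret against the best online policy. We are not aware of earlier work on the effect of unequal lengths in the model of [CMS22].

Corrections of the form $\pi^2/\ln^2$ are familiar from the work of Brunet and Derrida on travelling fronts with a cutoff [BD97]. Ours has a similar origin, namely the truncation of a scale-invariant problem, but we use no result from that theory.

## 2 Preliminaries

### 2.1 Model

**Schedule.** A schedule is a list $\mathbf p=(p_1,\dots,p_k)$ of positive reals, called lengths. We write $|\mathbf p|=\sum_ip_i$. The *spread* of $\mathbf p$ is $\max_ip_i/\min_ip_i$. The concatenation of $m$ copies of $\mathbf p$ is denoted $\mathbf p^m$.

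**Repeated Prophet Inequality.** An adversary chooses $N$ values $v_1\ge\dots\ge v_N\ge0$, not all zero. The items are placed in uniformly random order. Phase $i$ consists of the positions in
$$\left(N\frac{p_1+\dots+p_{i-1}}{|\mathbf p|},\;N\frac{p_1+\dots+p_i}{|\mathbf p|}\right].$$
The DM knows $N$ and $\mathbf p$, and she may randomize. When an item arrives, she learns its rank among the items she has seen, with ties broken by index. She then accepts or rejects it irrevocably. If she accepts, the process moves to the next phase without showing the skipped items.

**Limit performance.** Let $\mathrm{ALG}_N(\mathbf v)$ be the sum of the accepted values. Let $\mathrm{OPT}_N(\mathbf v)$ be the sum of the maxima of the phases. We define
$$\mathrm{perf}(\mathbf p)=\sup_{\mathrm{ALG}}\ \liminf_{N\to\infty}\ \inf_{\mathbf v}\ \frac{\mathbb E\,\mathrm{ALG}_N(\mathbf v)}{\mathbb E\,\mathrm{OPT}_N(\mathbf v)}.$$
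This quantity does not change when all lengths are multiplied by a constant. The model of [CMS22] is $\mathbf p=(1,1)$.

**Constants.** Let $\psi=\Gamma'/\Gamma$, and let $\rho(b)=b^b/\Gamma(1+b)$ for $b\in(0,1]$. We have $\rho(0+)=\rho(1)=1$. Moreover,
$$(\ln\rho)''(b)=\frac1b-\psi'(1+b)=\frac1b-\sum_{j\ge1}\frac1{(j+b)^2}>0 .$$
Hence $\rho$ has a unique minimizer $\theta\in(0,1)$, characterized by
$$\psi(1+\theta)=1+\ln\theta.\tag{1}$$
Set
$$\kappa=\rho(\theta),\qquad \gamma=1-\theta,\qquad B=\frac1\theta-\psi'(1+\theta),\qquad D=\psi'(1+\theta)-1,\qquad C=\frac{\pi^2\kappa D^2}{2B}.$$
We also write $E=B+D=\gamma/\theta$.

We have just seen that $B>0$. Since $(\ln\rho)'(1/3)=1-\ln3-\psi(4/3)=0.033\ldots>0$, we have $\theta<1/3$. Therefore $\psi'(1+\theta)>\psi'(4/3)>\frac9{16}+\frac9{49}+\frac3{10}>1$, so $D>0$. Numerically, $\theta\approx0.3164$, $\kappa\approx0.7762$, $B\approx2.046$, $D\approx0.115$ and $C\approx0.0247$.

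### 2.2 Our Contributions

For a schedule $\mathbf p$ with $k$ phases, let $P=\max_ip_i$ and
$$W(s)=\#\{i:p_i\ge s\},\qquad \Phi(x)=\sum_i(1-e^{-p_ix}),\qquad h(z)=\sup_{x\ge0}\big(\Phi(x)-xz\big)\quad(z\ge0).$$
We put $h(z)=k$ for $z<0$.

**Theorem 2.1.** *For every schedule $\mathbf p$, there is a unique $c=c(\mathbf p)>0$ for which the problem*
$$z'(s)=\frac{W(s)}c-h(z(s)),\qquad z(0)=0,\qquad z(P)=|\mathbf p|\tag{2}$$
*has a continuous, piecewise $C^1$ solution. For all $m\ge1$,*
$$c(\mathbf p)-O(m^{-1/4})\le\mathrm{perf}(\mathbf p^m)\le c(\mathbf p),$$
*with an absolute implied constant. Moreover, $c(\mathbf p)\ge\beta$, with equality if and only if all lengths are equal.*

In Section 4 we construct schedules with the following guarantees.

**Theorem 2.2.** *As $k\to\infty$, there are schedules with at most $k$ phases and limit performance at least*
$$\kappa-\frac{\gamma^2C+o(1)}{\ln^2k}.$$
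*As $R\to\infty$, there are schedules with spread at most $R$ and limit performance at least*
$$\kappa-\frac{C+o(1)}{\ln^2R}.$$

Both guarantees are optimal, including the constants.

**Theorem 2.3.** *Every schedule with at most $k$ phases has limit performance at most $\kappa-(\gamma^2C-o(1))/\ln^2k$. Every schedule with spread at most $R$ has limit performance at most $\kappa-(C-o(1))/\ln^2R$. The $o(1)$ terms refer to $k\to\infty$ and $R\to\infty$ respectively, and do not depend on the schedule.*

**Remark 2.4.** Our upper bounds use i.i.d. values. They remain valid if the DM knows the distribution, sees the numerical values, and sees the skipped items.

All three theorems also hold in the variant of [CMS22] where the DM is told $\mathbf v$ in advance but still sees only ranks. Indeed, for fixed $N$ there are finitely many deterministic algorithms, and both expected payoffs are linear in $\mathbf v$. After normalizing the Prophet's payoff to one, the minimax theorem shows that the two variants have the same value.

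### 2.3 Selected previous results

The Hill–Kertz constant $\beta$ is defined by the equation [Ker86]
$$\int_0^1\frac{d\zeta}{\zeta(1-\ln\zeta)+1/\beta-1}=1.\tag{3}$$

For a fixed distribution whose tail is regularly varying with index $-1/a$, where $0<a<1$, the ratio between the optimal stopping value and the expected maximum tends to $\rho(1-a)$ [KK91]. This explains the function $\rho$, but our proofs do not rely on it. We do use the following inequality.

**Lemma 2.5** (Hájek–Rényi inequality [HR55])**.** *Let $\xi_1,\xi_2,\dots$ be independent with mean zero, and let $0<b_1\le b_2\le\cdots$. Then*
$$\mathbb P\big(\exists i:\ |\xi_1+\dots+\xi_i|\ge b_i\big)\le\sum_i\mathrm{Var}(\xi_i)/b_i^2.$$

**Overview of the paper.** Section 3 develops general lower and upper bounds and proves Theorem 2.1. Section 4 constructs the schedules of Theorem 2.2. Section 5 proves Theorem 2.3.

## 3 Performance of Periodic Schedules

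In this section we first study a DM who knows the quantile of each item. We then show that repetition makes this knowledge unnecessary.

*Quantile rules.* Consider a unit-rate Poisson process of points $(s,x)\in(0,p]\times(0,\infty)$. The coordinate $s$ is the remaining length of the phase, so it decreases with time. The coordinate $x$ is the quantile of the item, and smaller is better.

A *rule* for length $p$ is a pair of measurable functions $q:(0,p]\to[0,\infty)$ and $\alpha:(0,p]\to[0,1]$. It accepts a point with $x\le q(s)$ with probability $\alpha(s)$, and then stops. Its *coverage* is the probability of accepting a quantile of at most $x$, namely
$$A(x)=\int_0^p\alpha(s)\min\{x,q(s)\}\exp\Big(-\int_s^p\alpha q\Big)\,ds.$$
Replacing $q$ by $\min\{x,q\}$ in the exponent gives
$$A(x)\le1-\exp\Big(-\int_0^p\min\{x,q\}\Big)\le1-e^{-px},\tag{4}$$
and the last inequality is strict for large $x$.

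We allow random rules, whose coverage is the expected coverage. A phase can run a rule for any shorter length, by setting $\alpha=0$ at the start.

A schedule is *$c$-coverable* if its phases have rules with $\sum_iA_i(x)\ge c\,\Phi(x)$ for all $x>0$. This property is preserved by repeating and by rescaling the schedule.

*Overview of the proof.* Lemma 3.1 turns coverage into limit performance. Lemma 3.2 obtains coverage from a differential inequality. Lemma 3.3 constructs hard instances. The solution of (2) makes the last two lemmas tight at the same time.

### 3.1 From quantiles to relative ranks

Quantile rules were used in [CFH+17], and their implementation through order statistics of a sample follows [RWW20, CCES20]. We need an error bound that does not depend on the schedule.

**Lemma 3.1** (Learning the quantiles)**.** *If $\mathbf p$ is $c$-coverable, then $\mathrm{perf}(\mathbf p^m)\ge c-O(m^{-1/4})$, with an absolute implied constant.*

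*Proof.* Let $\varepsilon=m^{-1/4}$, which we may assume is small. The DM rejects all items in the first $\lceil\varepsilon m\rceil$ copies of $\mathbf p$. These copies form a fraction $\sigma\in[\varepsilon,2\varepsilon]$ of the schedule, and we call their items *samples*. The other items and phases are *online*.

Rescale so that the online phases have total length $1$. Each phase then has length at most $2\varepsilon^4$. In this proof, $\Phi$ refers to the list of online phases, whose rules satisfy $\sum_iA_i\ge c\Phi$.

Choose an integer $j_0$ with $\Phi(j_0)\ge(1-\varepsilon)\Phi(\infty)$. Replace each $q$ by $\min\{q,j_0\}$. This does not decrease any coverage at $x\le j_0$.

*The algorithm.* Let $g=(1-\sigma)/\sigma\le1/\varepsilon$ and
$$i(q)=\left\lceil\frac{(1-3\varepsilon)q+\varepsilon^{-3}}{(1-\varepsilon)g}\right\rceil.$$
Consider an item that arrives in an online phase with rule $(q,\alpha)$, at remaining length $s$. Call it *eligible* if it beats the $i(q(s))$-th best sample and an independent coin of bias $\alpha(s)$ succeeds. The DM accepts the first eligible item of the phase.

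*Independent arrivals.* Suppose first that there are infinitely many items $1,2,\dots$, with independent uniform arrival times over the whole schedule. Let $Y_i$ be the number of online items that beat the $i$-th best sample. It is a sum of $i$ independent geometric variables of mean $g$ and variance $g^2/(1-\sigma)\le2g^2$.

Apply Lemma 2.5 with $b_i=\varepsilon g(i+\varepsilon^{-3})$. It gives an event $\mathcal G$ of probability at least $1-2\varepsilon$ on which $|Y_i-gi|\le\varepsilon gi+\varepsilon^{-3}$ for all $i$. On $\mathcal G$, for every $q\ge0$,
$$(1-3\varepsilon)q\le Y_{i(q)}\le(1-\varepsilon)q+4\varepsilon^{-3}.\tag{5}$$

Condition on a set of samples for which $\mathcal G$ holds. Fix an online phase of length $p$ and its rule, and write $Y(s)=Y_{i(q(s))}$. The $r$-th best online item arrives in this phase at a remaining length above $s$, and is eligible, with probability
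$$w_r=\int_s^p\alpha\,\mathbf 1[r\le Y]\le p\le\varepsilon.$$
These events are independent over $r$. By (5) and $p\le2\varepsilon^4$,
$$\prod_r(1-w_r)\ge\exp\Big(-\frac1{1-\varepsilon}\int_s^p\alpha Y\Big)\ge e^{-16\varepsilon}\exp\Big(-\int_s^p\alpha q\Big).$$

Suppose that $j'$ of the best $j$ items are online. Then the phase accepts one of them with probability at least
$$e^{-16\varepsilon}\int_0^p\alpha(s)\min\{j',Y(s)\}\exp\Big(-\int_s^p\alpha q\Big)ds\ \ge\ e^{-16\varepsilon}(1-3\varepsilon)\frac{j'}jA(j).$$
We also have $\mathbb E[\mathbf 1_{\mathcal G}\,j'/j]\ge1-4\varepsilon$. Hence, for $j\le j_0$, the DM accepts at least $(1-O(\varepsilon))c\,\Phi(j)$ of the best $j$ items in expectation.

A phase of length $p$ contains one of the best $j$ items with probability $1-(1-(1-\sigma)p)^j$. This is at most $1-e^{-pj}$, because $p\le\sigma$. Summing over all phases, the Prophet takes at most $\Phi(j)/(1-\sigma)$ of these items in expectation.

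*Finitely many items.* The DM divides the time interval into $N$ equal slots and gives each item a uniform time in the slot of its position. She rejects an item whose time falls outside its own phase. For a given item, this happens with probability $o(1)$ as $N\to\infty$.

The times of any fixed number of best items converge in total variation to independent uniform times. The algorithm only accepts items that beat the $i(j_0)$-th best sample, whose overall rank is bounded in probability. So the two estimates above hold up to $o(1)$ for each $j\le j_0$.

Let $a_N(j)$ and $o_N(j)$ be the expected numbers of the best $j$ items taken by the DM and by the Prophet. For $j>j_0$, we have $a_N(j)\ge a_N(j_0)$ and $o_N(j)\le\Phi(\infty)/(1-\sigma)$. Therefore $a_N(j)\ge(c-O(\varepsilon)-o(1))\,o_N(j)$ uniformly in $j$. Finally, with $v_{N+1}=0$,
$$\mathbb E\,\mathrm{ALG}_N=\sum_j(v_j-v_{j+1})a_N(j),\qquad \mathbb E\,\mathrm{OPT}_N=\sum_j(v_j-v_{j+1})o_N(j).$$
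The lemma follows. ∎

### 3.2 A sufficient condition for coverage

For use in Section 4, we allow a continuum of phases. Let $\mu$ be a nonzero finite measure on $(0,\infty)$ with finite mean, and put
$$W(s)=\mu([s,\infty)),\qquad\Phi(x)=\int(1-e^{-px})\,d\mu(p).$$
A schedule corresponds to a sum of unit point masses. In the next lemma, $\ell(x)$ is the remaining length at which quantile $x$ becomes acceptable. Surplus probability is discarded by randomization, in the spirit of [Ala14].

**Lemma 3.2** (Coverage condition)**.** *Let $c>0$, and let $\ell:(0,\infty)\to(0,\infty)$ be continuous and piecewise $C^1$ with $\ell'<0$. Suppose that, for all but finitely many $x$,*
$$c\left(\frac{\Phi''(x)}{\ell'(x)}+\Phi(x)-x\Phi'(x)\right)\le W(\ell(x)).\tag{6}$$
*Then there are functions $q,\alpha$ on $(0,\infty)$ whose restrictions to $(0,p]$ are rules with coverages $A_p$ satisfying $\int A_p(x)\,d\mu(p)=c\,\Phi(x)$ for all $x>0$.*

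*Proof.* Let $\mathcal I$ be the range of $\ell$. On $\mathcal I$, put $q=\ell^{-1}$ and $f=c\,\Phi''(q)q'>0$. Outside $\mathcal I$, put $q=f=\alpha=0$. The substitution $u=q(s)$ gives
$$\int_0^\infty f(s)\min\{x,q(s)\}\,ds=-c\int_0^\infty\Phi''(u)\min\{x,u\}\,du=c\,\Phi(x).\tag{7}$$
For $s\in\mathcal I$, it also gives $\int_s^\infty qf=c\big(\Phi(q(s))-q(s)\Phi'(q(s))\big)$. So (6) says that
$$U_0(s):=W(s)-\int_s^\infty qf\ \ge\ f(s)$$
almost everywhere on $\mathcal I$. Define $\alpha=f/U_0\in[0,1]$ there.

The mass of phases that reach remaining length $s$ without accepting is
$$U(s)=\int_{[s,\infty)}\exp\Big(-\int_s^p\alpha q\Big)d\mu(p).$$
For $s>\inf\mathcal I$, Tonelli's theorem gives $U(s)=W(s)-\int_s^\infty\alpha qU$. The function $U_0$ satisfies the same equation. Their difference $d$ therefore satisfies $d'=\alpha qd$ and tends to $0$ at infinity. Since $|d|$ is nondecreasing, $d=0$.

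Thus $\int A_p(x)\,d\mu(p)=\int\alpha U\min\{x,q\}=\int f\min\{x,q\}$, and (7) concludes the proof. ∎

### 3.3 A general upper bound

The next lemma builds a distribution from prescribed thresholds and adds a rare, very large value. For one phase, this is the idea behind the Hill–Kertz instance [HK82, Ker86]; see also [LPP+21].

**Lemma 3.3** (Hard instances from thresholds)**.** *Let $q:(0,P]\to[0,\infty)$ be continuous and nonincreasing. Let $y>0$ solve $y'=-qy$, and assume that $y$ is integrable on $(0,P]$. Define*
$$V(p)=\int_0^py,\qquad M_P(p)=\int_0^P(1-e^{-pq})\,y+p\,y(P).$$
*Then every schedule with lengths at most $P$ satisfies*
$$\mathrm{perf}(\mathbf p)\le\frac{\sum_iV(p_i)}{\sum_iM_P(p_i)}.$$

*Proof.* Fix a small $\eta>0$. For $w>0$, define the nonincreasing function
$$Q(w)=q(V^{-1}(w))\,\mathbf 1[w<V(P)]+\eta\,\mathbf 1[w<y(P)/\eta].$$
For $s\in(0,P]$, it satisfies
$$\int_{V(s)}^\infty Q\le\int_s^Pqy+y(P)=y(s).\tag{8}$$

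Let $n=N/|\mathbf p|$. Draw $N$ independent copies of a nonnegative variable $X$ with $\mathbb P(X>w)=\min\{1,Q(w)/n\}$. Sorting them with random tie-breaking gives a random instance in uniformly random order. It therefore suffices to bound the ratio of the two expected payoffs. By dominated convergence, $e_n:=\mathbb EX\to0$.

The values in a phase are independent of the earlier phases. In a phase with $j$ items, the DM therefore obtains at most the optimal stopping value $u_j$, where $u_0=0$ and $u_{j+1}=u_j+\mathbb E(X-u_j)^+$.

We claim that $u_j\le V(j/n)+e_n$ whenever $j/n\le P$. For the induction step, there are two cases. If $u_j\le V((j+1)/n)$, use $u_{j+1}\le u_j+e_n$. Otherwise, (8) and the monotonicity of $y$ give
$$u_{j+1}-u_j\le\frac1n\,y\Big(\frac{j+1}n\Big)\le V\Big(\frac{j+1}n\Big)-V\Big(\frac jn\Big).$$
This proves the claim. Phase $i$ has at most $np_i+1$ items, so the DM obtains at most $V(p_i)+2e_n$ in it.

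By Fatou's lemma, the lower limit of the Prophet's payoff in phase $i$ is at least
$$\int_0^\infty(1-e^{-p_iQ})\ \ge\ \int_0^P(1-e^{-p_iq})\,y+(1-e^{-p_i\eta})\Big(\frac{y(P)}\eta-V(P)\Big).$$
The right side tends to $M_P(p_i)$ as $\eta\to0$. ∎

### 3.4 Computation of the limit performance

*Proof of Theorem 2.1.* We proceed in four steps.

*1. Solving backwards.* For $c>0$, let $z_c$ solve the differential equation in (2) backwards from $z_c(P)=|\mathbf p|$. A solution exists because $h$ is bounded and continuous. Since $h$ is nonincreasing, solutions with parameters $c$ and $\tilde c$ satisfy
$$|z_c(s)-z_{\tilde c}(s)|\le|1/c-1/\tilde c|\int_s^PW.$$
Hence $z_c$ is unique and depends continuously on $c$.

Let $(s_0,P]$ be the maximal subinterval of $(0,P]$ ending at $P$ on which $z_c>0$. We claim that $z_c'>0$ on it. This holds at $P$, because $h(|\mathbf p|)=0$. Where $W$ is constant and $z_c>0$, the equation is autonomous and locally Lipschitz, so $z_c$ cannot reach an equilibrium. When we cross a jump of $W$ backwards, $z_c'$ increases. This proves the claim.

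*2. Existence and lower bound.* Suppose that $z_c(0)\le0$. Then $z_c(s_0)=0$, and we can define $\ell(x)\in(s_0,P)$ by $z_c(\ell(x))=\Phi'(x)$. We have
$$\Phi''(x)/\ell'(x)=z_c'(\ell(x)),\qquad\Phi(x)-x\Phi'(x)=h(\Phi'(x)).$$
So (6) holds with equality, and $\mathbf p$ is $c$-coverable by Lemma 3.2. The strict inequality in (4) then gives $c<1$.

It follows that $z_1(0)>0$. On the other hand, $z_c(0)\le|\mathbf p|-|\mathbf p|/c+kP$, which is negative for small $c$. Hence $z_c(0)=0$ for some $c$. Fix any such $c$ and write $z=z_c$. Lemma 3.1 gives $\mathrm{perf}(\mathbf p^m)\ge c-O(m^{-1/4})$.

We also have $s_0=0$. Otherwise, Step 1 gives $W(s_0+)/c\ge h(0)=k$, so $z'\ge0$ on $(0,s_0)$. Near $0$ we have $z'\ge k/c-k>0$. Together these contradict $z(0)=z(s_0)=0$.

*3. Upper bound and uniqueness.* Define $q$ on $(0,P]$ by $\Phi'(q(s))=z(s)$. It is continuous, decreasing, and positive on $(0,P)$. Near $0$ we have $z(s)\ge(k/c-k)s$. Since $\Phi'$ decays exponentially, $q(s)=O(\ln(1/s))$ there. So $y(s)=\exp(\int_s^Pq)$ is bounded.

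Since $\Phi(q)=h(z)+qz=W/c-z'+qz$, we have $\Phi(q)y=Wy/c-(zy)'$. Integrating,
$$\sum_iM_P(p_i)=\int_0^P\Phi(q)y+|\mathbf p|\,y(P)=\frac1c\int_0^PWy=\frac1c\sum_iV(p_i).\tag{9}$$
Lemma 3.3 gives $\mathrm{perf}(\mathbf p^m)\le c$ for every $m$. Thus $c=\lim_m\mathrm{perf}(\mathbf p^m)$, which also proves uniqueness.

*4. Comparison with $\beta$.* If all lengths are equal, rescale them to $1$. Then $\zeta=z/k$ satisfies $\zeta'=\zeta(1-\ln\zeta)+1/c-1$, with $\zeta(0)=0$ and $\zeta(1)=1$. By (3), $c=\beta$.

For a general schedule, take $q$ and $y$ from Step 3. Restrict them to $(0,p_i]$ and apply Lemma 3.3 to $m$ phases of length $p_i$. Letting $m\to\infty$ gives $V(p_i)\ge\beta M_{p_i}(p_i)$. Moreover,
$$M_{p_i}(p_i)-M_P(p_i)=\int_{p_i}^P\big(p_iq-1+e^{-p_iq}\big)y\ \ge0,$$
with strict inequality if $p_i<P$. Summing over $i$ and using (9), we get $c\ge\beta$. The inequality is strict unless all lengths equal $P$. ∎

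## 4 Our Schedule

In this section we prove Theorem 2.2.

*Power laws.* If we formally take $W(s)=s^{-a}$ and $\ell(x)=b/x$, then (6) becomes $\ln c\le\lambda(a,b)$, where
$$\lambda(a,b)=(1-a)\ln b-\ln(a+b)-\ln\Gamma(2-a),\qquad 0\le a<2,\quad b>0.$$
For $a<1$ we have $\lambda(a,1-a)=\ln\rho(1-a)$. This is smallest at $a=\gamma$, where it equals $\ln\kappa$.

*Issues in our setting.* A power law does not describe a finite schedule. To have finitely many phases, the exponent must tend to $0$ at the short end. To have finite total length, we take it above $1$ at the long end. So the exponent has to cross $\gamma$, where almost no slack is available. Changing the exponent consumes slack, which forces this crossing to be slow.

*Overview of the proof.* We first choose $b$ as a function of $a$. We then let $a$ vary with the logarithm of the length, nearly as fast as (6) permits around $\gamma$. Finally, we round the resulting measure to a schedule and apply Lemma 3.1.

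### 4.1 A continuous schedule

Let $\tau=D/(2B+D)$. Since $E=B+D$, we have
$$2E\tau-D=D\tau,\qquad D\tau-E\tau^2=B\tau^2.\tag{10}$$
By (1), the derivatives of $\lambda$ at $(\gamma,\theta)$ are
$$\lambda_a=\lambda_b=0,\qquad\lambda_{aa}=-D,\qquad\lambda_{ab}=\lambda_{bb}=-E.\tag{11}$$

**Lemma 4.1** (Choice of thresholds)**.** *There are $a_1\in(1,3/2)$ and a smooth function $\Theta:[0,a_1]\to(0,\infty)$ with the following properties. For $a\ne\gamma$, we have $\lambda(a,\Theta(a))>\ln\kappa$. Near $\gamma$, we have $\Theta(a)=\theta-\tau(a-\gamma)$ and*
$$\lambda(a,\Theta(a))=\ln\kappa+\tfrac12B\tau^2(a-\gamma)^2+O(|a-\gamma|^3).$$

*Proof.* Along the line $b=\theta-\tau(a-\gamma)$, the first derivative of $\lambda$ at $\gamma$ is zero. By (10) and (11), the second derivative is $-D+2E\tau-E\tau^2=B\tau^2>0$. So this line works near $\gamma$.

Every other $a_0\in[0,1]$ has a neighborhood on which a constant $b$ gives $\lambda>\ln\kappa$. If $a_0<1$, take $b=1-a_0$. If $a_0=1$, take $b$ small, since $\lambda(1,b)=-\ln(1+b)$. Choose these neighborhoods so that their closures avoid $\gamma$.

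Finitely many of them, together with the neighborhood of $\gamma$, cover $[0,a_1]$ for some $a_1\in(1,3/2)$. The function $\lambda$ is concave in $\ln b$. Averaging the local choices of $\ln b$ with a smooth partition of unity therefore preserves the strict inequality. ∎

The construction has three parameters. We fix $\eta\in(0,1/2)$, then take $\varepsilon>0$ small in terms of $\eta$, and finally let $\delta>0$ tend to zero. Define
$$S(a)=\delta+\tfrac12B\tau^2(a-\gamma)^2,\qquad F_1(a)=\frac{2(1-\eta)}{D\tau}\,S(a),$$
$$F(a)=\min\{F_1(a),\ \varepsilon^2,\ \varepsilon a,\ \varepsilon(a_1-a)\}.$$
Let $a:\mathbb R\to(0,a_1)$ solve $a'=F(a)$ with $a(0)=a_2:=(1+a_1)/2$. Put $b(t)=\Theta(a(t))$ and
$$W(e^t)=\exp\Big(-\int_0^ta\Big),\qquad\ell(e^{-t})=b(t)e^t.$$

The function $a$ is increasing and decays exponentially at $-\infty$, so $W(0+)<\infty$. Also, $W(1)=1$ and $W(s)\le s^{-a_2}$ for $s\ge1$. Hence $W(s)=\mu([s,\infty))$ for a finite measure $\mu$ with finite mean.

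At $x=e^{-t}$ we have $\ell'(x)=-(b+b')/x^2$. This is negative for small $\varepsilon$, because $b'=O(a')=O(\varepsilon^2)$.

**Lemma 4.2** (Coverage of the continuous schedule)**.** *If $\varepsilon$ is small enough in terms of $\eta$, then for every $\delta>0$, condition (6) holds with $c=\kappa e^{-\delta}$.*

*Proof.* The implied constants in this proof are absolute. Let $X$ be exponential with mean $1$. Differentiating $\Phi(x)=x\int_0^\infty W(s)e^{-sx}ds$ gives
$$\Phi(x)-x\Phi'(x)=\mathbb E\,[X\,W(X/x)],\qquad-x^2\Phi''(x)=\mathbb E\,[(2X-X^2)\,W(X/x)].$$
Fix $x=e^{-t}$, and write $a,a',b,b'$ for the values at $t$. Then (6) reads $cG\le1$, where
$$G=\frac1{W(be^t)}\,\mathbb E\left[\Big(\frac{2X-X^2}{b+b'}+X\Big)W(Xe^t)\right].$$

*Expansion of $G$.* Wherever $F_1\le\varepsilon^2$, we have $|a-\gamma|=O(\varepsilon)$. So $F$ is $K_0\varepsilon$-Lipschitz for an absolute constant $K_0$. It follows that
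$$|\ln a'(t+u)-\ln a'(t)|\le K_0\varepsilon|u|.$$
Write $W(e^{t+u})/W(e^t)=e^{-au-\Delta(u)}$, where $\Delta(u)=\int_0^u(u-r)a'(t+r)\,dr\ge0$. Using $|e^{-\Delta}-1+\Delta|\le\Delta^2/2$ and $a'\le\varepsilon^2$, we get
$$\frac{W(e^{t+u})}{W(e^t)}=e^{-au}\Big(1-\tfrac12a'u^2+O\big(\varepsilon a'(1+u^4)e^{2K_0\varepsilon|u|}\big)\Big).\tag{12}$$

Apply (12) with $u=\ln X$ and with $u=\ln b$. Take $\varepsilon$ small enough that $2K_0\varepsilon\le1/4$. Since $a\le3/2$, the error term times $(X+X^2)X^{-a}$ then has expectation $O(\varepsilon a')$. Define
$$J(a,b)=\mathbb E\Big[\Big(\frac{2X-X^2}b+X\Big)X^{-a}\Big]=\Gamma(2-a)\Big(1+\frac ab\Big)=b^{-a}e^{-\lambda(a,b)}.$$
Inserting a factor $\ln^2X$ in this expectation gives $J_{aa}$. Since $b'=\Theta'(a)a'$, we obtain
$$\ln G=-\lambda(a,\Theta(a))+a'\big(g(a)+O(\varepsilon)\big),$$
where
$$g(a)=\left[\Theta'(a)\frac{J_b}J-\frac{J_{aa}}{2J}+\frac{\ln^2b}2\right]_{b=\Theta(a)}.$$

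The function $g$ is continuous on $[0,a_1]$. By (11), at $(\gamma,\theta)$ we have $J_b/J=-E$ and $J_{aa}/J=\ln^2\theta+D$. Therefore, by (10),
$$g(\gamma)=E\tau-D/2=D\tau/2.$$

*Verification.* It remains to show that
$$a'\big(g(a)+O(\varepsilon)\big)\le\delta+\lambda(a,\Theta(a))-\ln\kappa.\tag{13}$$
By Lemma 4.1 and the continuity of $g$, there is $d=d(\eta)>0$ such that two bounds hold for $|a-\gamma|\le d$. First, the right side of (13) is at least $(1-\eta/2)S(a)$. Second, $g(a)\le(1+\eta/4)D\tau/2$.

In this range and for small $\varepsilon$, the left side of (13) is at most
$$F_1(a)\,(1+\eta/2)\frac{D\tau}2=(1-\eta)(1+\eta/2)S(a)\le(1-\eta/2)S(a).$$
For $|a-\gamma|\ge d$, the right side is at least a positive constant that depends only on $\eta$, while the left side is $O(\varepsilon^2)$. So (13) holds in both cases. ∎

### 4.2 A finite schedule

**Lemma 4.3** (Rounding)**.** *Fix $\eta\in(0,1/2)$. For all large $L$, there is a schedule with at most $e^{\gamma L}L^{O(1)}$ phases, spread at most $e^LL^{O(1)}$, and limit performance at least*
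$$\kappa-\frac C{(1-\eta)^2L^2}-O(L^{-3}).$$
*The implied constants depend only on $\eta$.*

*Proof.* Fix $\varepsilon$ as in Lemma 4.2. Take it small enough that $\varepsilon<\gamma/2$, that $F(a)=\varepsilon a$ on $(0,\varepsilon]$, and that $F=\min\{F_1,\varepsilon^2\}$ on $[\varepsilon,a_2]$.

*Range of scales.* Define $L$ by $a(-L)=\varepsilon$. On $[\varepsilon,a_2]$ we have $0\le1/F-1/F_1\le\varepsilon^{-2}$. Hence
$$L=\int_\varepsilon^{a_2}\frac{da}{F(a)}=\int_{\mathbb R}\frac{da}{F_1(a)}+O(1)=\frac{\pi D}{(1-\eta)\sqrt{2B\delta}}+O(1).$$
Since $L$ is continuous in $\delta$, it takes every large value. Solving for $\delta$ gives
$$c=\kappa e^{-\delta}\ge\kappa-\frac C{(1-\eta)^2L^2}-O(L^{-3}).\tag{14}$$

For $t\le-L$, we have $a(t)=\varepsilon e^{\varepsilon(t+L)}$ and $\int_{-\infty}^ta=e^{\varepsilon(t+L)}$. Therefore
$$\ln W(0+)=1+\gamma L+\int_\varepsilon^{a_2}\frac{a-\gamma}{F(a)}\,da=\gamma L+O(\ln L).\tag{15}$$
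Let $s_*=e^{-L}L^{-3/\varepsilon}$. Then $W(0+)/W(s_*)=\exp(L^{-3})$.

*The phases.* Put $K=\lceil L^{3a_2/(a_2-1)}\rceil$ and $k_0=\lfloor KW(s_*)\rfloor$. Let $\mathbf p$ have the lengths
$$p_i=W^{-1}(i/K),\qquad i=1,\dots,k_0.$$
They lie between $s_*$ and $K^{1/a_2}$. Let $\Phi$ still denote the function of $\mu$. Since $W^{-1}$ is decreasing,
$$\sum_{i=1}^{k_0}(1-e^{-p_ix})\le K\,\Phi(x).\tag{16}$$

Write $p_{k_0+1}=s_*$. The restriction of $K\mu$ to $(p_{i+1},p_i]$ has mass at most $1$. Phase $i$ draws a length from this measure and runs the corresponding rule of Lemma 3.2. With the remaining probability, it accepts nothing. By Lemmas 3.2 and 4.2 and by (4), the total coverage is at least
$$K\left(c\,\Phi(x)-\int_{(0,s_*]\cup(p_1,\infty)}(1-e^{-px})\,d\mu(p)\right).\tag{17}$$

*The discarded lengths.* The integral over $(0,s_*]$ is at most
$$\big(W(0+)-W(s_*)\big)(1-e^{-s_*x})=O(L^{-3})\,W(s_*)(1-e^{-s_*x})\le O(L^{-3})\,\Phi(x).$$
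For $p\ge1$, we have $1-e^{-px}\le p(1-e^{-x})\le p\,\Phi(x)$, because $W(1)=1$. So the integral over $(p_1,\infty)$ is at most
$$\Phi(x)\int_0^{1/K}W^{-1}(w)\,dw\le\Phi(x)\int_0^{1/K}w^{-1/a_2}\,dw=O(L^{-3})\,\Phi(x).$$
By (16) and (17), $\mathbf p$ is $(c-O(L^{-3}))$-coverable.

Finally, repeat $\mathbf p$ a total of $m=\lceil L^{12}\rceil$ times. Lemma 3.1 and (14) give the stated performance. The spread is at most $K/s_*=e^LL^{O(1)}$. By (15), the number of phases is at most $mKW(0+)=e^{\gamma L}L^{O(1)}$. ∎

*Proof of Theorem 2.2.* Apply Lemma 4.3 with $L=(1-\eta)(\ln k)/\gamma$. For large $k$, the schedule has at most $k$ phases. Its limit performance is at least
$$\kappa-\frac{\gamma^2C+o(1)}{(1-\eta)^4\ln^2k}.$$
Since $\eta$ can be arbitrarily small, the first statement follows. For the second, take $L=(1-\eta)\ln R$. ∎

## 5 Upper Bound

In this section we prove Theorem 2.3.

*Issues with the known instances.* The Hill–Kertz instance gives $\beta$, but only at one length. The worst Pareto distribution of [KK91] corresponds to $q(s)=\theta/s$ in Lemma 3.3. It gives exactly $\kappa$ at every length. We need an instance that stays below $\kappa$ by the right amount over a long range of lengths.

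*Overview of the proof.* We let the numerator of $q(s)=\theta/s$ decrease slowly with $\ln s$. Moving away from $\theta$ helps the DM to second order, whereas the decrease itself hurts her in proportion to its speed. A tangent profile makes the net effect the same at every length of the range. For schedules with $k$ phases, we then show that the phases below this range are negligible.

### 5.1 Construction of the instance

Fix $\eta\in(0,\pi/2)$. Let $\varphi:\mathbb R\to\mathbb R$ be nondecreasing and $C^2$, with $\varphi,\varphi',\varphi''$ bounded, such that
$$\varphi(u)=\frac DB\tan u\qquad\text{for }|u|\le\frac\pi2-\eta.$$
For small $\omega>0$, let $T=(\pi/2-\eta)/\omega$ and
$$b(t)=\theta-\omega\varphi(\omega t),\qquad q(e^t)=b(t)e^{-t},\qquad y(e^t)=\exp\Big(-\int_0^tb\Big).$$
The function $b$ is nonincreasing and stays in a compact subinterval of $(0,1)$. Hence $q$ is decreasing, $y'=-qy$, and $y$ is integrable near $0$. Define
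$$V(p)=\int_0^py,\qquad M(p)=\int_0^\infty(1-e^{-pq})\,y.$$
For every $P$ we have $\int_P^\infty(1-e^{-pq})y\le p\int_P^\infty qy\le p\,y(P)$, so $M\le M_P$. By Lemma 3.3, every schedule satisfies
$$\mathrm{perf}(\mathbf p)\le\frac{\sum_iV(p_i)}{\sum_iM(p_i)}.\tag{18}$$

**Lemma 5.1** (Ratio on a range of lengths)**.** *For $e^{-T}\le p\le e^T$,*
$$\frac{V(p)}{M(p)}=\kappa-\frac{C\omega^2}{\pi^2}+O(\omega^3).$$
*Moreover, $V(e^{-T})=O(e^{-2\gamma T})\,M(e^T)$. The implied constants depend only on $\eta$.*

*Proof.* Let $p=e^t$, and write $b,b'$ for the values at $t$. The substitution $s=pe^u$ gives
$$\frac{V(p)}{p\,y(p)}=\int_{-\infty}^0\exp\Big(u-\int_0^ub(t+r)\,dr\Big)du,$$
$$\frac{M(p)}{p\,y(p)}=\int_{-\infty}^\infty\Big(1-e^{-b(t+u)e^{-u}}\Big)\exp\Big(u-\int_0^ub(t+r)\,dr\Big)du.$$

Uniformly on $\mathbb R$, we have $b-\theta=O(\omega)$, $b'=O(\omega^2)$ and $b''=O(\omega^3)$. Therefore $b(t+u)-b$ is both $O(\omega^2|u|)$ and $b'u+O(\omega^3u^2)$. Similarly,
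$$\exp\Big(-\int_0^ub(t+r)\,dr\Big)=e^{-bu}\Big(1-\tfrac12b'u^2+O\big(\omega^3(1+u^4)e^{O(\omega)|u|}\big)\Big).$$

The function $1-\exp(-be^{-u})$ and its first two derivatives in $b$ are $O(\min\{1,e^{-u}\})$. The weight $\min\{1,e^{-u}\}e^{(1-b)u}$ decays exponentially in both directions. So, for small $\omega$, all Taylor remainders integrate to $O(\omega^3)$.

For $0<a<1$, define
$$I(a,b)=\int_{-\infty}^\infty\big(1-e^{-be^{-u}}\big)e^{au}\,du=\frac{b^a\,\Gamma(1-a)}a.$$
We obtain
$$\frac{V(p)}{p\,y(p)}=\frac1{1-b}\Big(1-\frac{b'}{(1-b)^2}\Big)+O(\omega^3),\tag{19}$$
$$\frac{M(p)}{p\,y(p)}=\Big[I+b'\big(I_{ab}-\tfrac12I_{aa}\big)\Big](1-b,b)+O(\omega^3).\tag{20}$$

The ratio of the leading terms is $\rho(b)$. In the coefficients of $b'$, we may replace $(1-b,b)$ by $(\gamma,\theta)$ at a cost of $O(\omega^3)$.

By (1) and the recurrence for $\psi$, we have $\psi(\theta)=\ln\theta-E$ and $\psi'(\theta)=1+D+1/\theta^2$. Recall that $E=\gamma/\theta=1/\theta-1$. At $(\gamma,\theta)$, it follows that
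$$\frac{I_a}I=E-\frac1\gamma,\qquad\frac{I_{ab}}I=\frac1\theta+E\Big(E-\frac1\gamma\Big)=E^2,$$
$$\frac{I_{aa}}I=\Big(E-\frac1\gamma\Big)^2+\psi'(\theta)+\frac1{\gamma^2}=2E^2+\frac2{\gamma^2}+D.$$
So the relative correction is $-b'/\gamma^2$ in (19) and $-b'(1/\gamma^2+D/2)$ in (20). Expanding $\rho$ at its minimum gives
$$\frac{V(p)}{M(p)}=\kappa\Big(1+\frac B2(b-\theta)^2+\frac D2b'\Big)+O(\omega^3).$$
For $|t|\le T$, the choice of $\varphi$ yields
$$\frac B2(b-\theta)^2+\frac D2b'=\frac{D^2\omega^2}{2B}\Big(\tan^2(\omega t)-\big(1+\tan^2(\omega t)\big)\Big)=-\frac{D^2\omega^2}{2B}.$$
This proves the first statement.

By (19) and (20), both $V(p)$ and $M(p)$ are within constant factors of $p\,y(p)$. For $|t|\le T$, we have $p\,y(p)=\exp(\gamma t+O(\omega T))=\exp(\gamma t+O(1))$. The second statement follows. ∎

### 5.2 Computation of the upper bound

*Proof of Theorem 2.3.* Fix $\eta\in(0,\pi/2)$.

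Suppose first that the spread is at most $R$. Choose $\omega$ so that $2T=\ln R$, and rescale the schedule so that all lengths lie in $[e^{-T},e^T]$. By (18) and Lemma 5.1,
$$\mathrm{perf}(\mathbf p)\le\kappa-\Big(1-\frac{2\eta}\pi\Big)^2\frac C{\ln^2R}+O\Big(\frac1{\ln^3R}\Big).$$

Suppose now that there are at most $k$ phases. Choose $\omega$ so that $2\gamma T=\ln k+3\ln\ln k$, and rescale the schedule so that its longest phase has length $e^T$. The phases shorter than $e^{-T}$ contribute at most
$$k\,V(e^{-T})=O\Big(\frac1{\ln^3k}\Big)M(e^T)$$
to the numerator of (18). The denominator is at least $M(e^T)$. Applying Lemma 5.1 to the other phases gives
$$\mathrm{perf}(\mathbf p)\le\kappa-\Big(1-\frac{2\eta}\pi\Big)^2\frac{\gamma^2C}{(\ln k+3\ln\ln k)^2}+O\Big(\frac1{\ln^3k}\Big).$$

In both cases the implied constants depend only on $\eta$, which can be arbitrarily small. The theorem follows. ∎

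**Concluding remarks.** Every periodic schedule has a long-run ratio in $[\beta,\kappa)$. The lower end is attained exactly by equal phases, and Theorems 2.2 and 2.3 give the sharp rate at which the upper end can be approached. These results concern many phases and do not give the optimal ratio for a small number of them. Natural directions for future work include (a) the best schedule for small $k$, where learning is no longer cheap; (b) the best long-run ratio when only a fixed number of distinct lengths is allowed; and (c) the case where each length is revealed only when its phase begins.
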